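\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Cost of Privacy When Every Data Owner\\ Is Heard Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the training of convex models on records whose owners are available only once and do not trust the learner. Two standard frameworks describe this situation: pan-privacy and the robust, sequentially interactive shuffle model. For nonsmooth losses in dimension $d$, the best known excess risk in both has the privacy term $(\sqrt d/(\epsilon n))^{2/3}$, whereas a trusted curator achieves $\sqrt d/(\epsilon n)$. We show that the curator's rate is attainable in both, up to logarithmic factors. More generally, if at most $M$ of the $n$ owners can be online together, the minimax excess risk is $\min\{1,\,1/\sqrt n+\sqrt d/(\epsilon\sqrt{nM})\}$ up to logarithmic factors. The learner combines copies of the model, each updated only during its own block of time, and moves its query point with inertia. These updates preserve volume, and an entropy argument then shows that the noise of successive iterations does not accumulate. The corresponding gap for strongly convex losses closes as well.
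\end{abstract}
\begin{IEEEkeywords}
Machine learning; Differential privacy; Pan-privacy; Shuffle model; Stochastic convex optimization.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{uch} of the data used in machine learning (ML) belongs to people who connect to a service briefly and may never return. A learner that wants to use their records has to do so while they are present. Storing the records for later would require the owners to trust the learner, and also anyone who later gains access to its memory.

Two versions of differential privacy (DP) address this situation. A \emph{pan-private} learner reads the records one by one, and its memory must remain private when an intruder inspects it~\cite{pan,amin}. In a \emph{sequentially interactive shuffle} protocol, successive cohorts of owners send anonymous messages to the learner, and no owner belongs to two cohorts~\cite{cheu}. For convex Lipschitz losses, Cheu, Joseph, Mao, and Peng~\cite{cheu} obtained in both frameworks the excess risk
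\begin{align}\label{eq:old}
\widetilde O\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{\epsilon n}\Big)^{2/3}\Big).
\end{align}
Here $n$ is the number of owners, $d$ is the dimension, $(\epsilon,\delta)$ is the privacy budget, and $\widetilde O$ hides logarithmic factors. The exponent $2/3$ becomes $1$ with a trusted curator~\cite{bftt}, or if the owners can be queried repeatedly~\cite{cheu,lowy}. To our knowledge, it has remained open whether hearing each owner only once forces a worse exponent.

The exponent in~\eqref{eq:old} comes from a simple conflict. An accelerated method with $T$ iterations has optimization error of order $1/T$. Giving each iteration $n/T$ new owners adds an error of order $\sqrt{Td}/(\epsilon n)$. Progress therefore requires a method whose privacy error hardly grows with the number of iterations.

We build one that shares the use of model copies with the method of Farokhi, Wu, Smith, and Kaafar~\cite{farokhi}. Their asynchronous learner holds several copies of the model, moves a copy only while the corresponding owner is communicating, and queries gradients at an average of copies. Constant learning rates and inertia limit the influence of any one response. We attach the copies to nested blocks of time, and obtain inertia by querying at a running average. The update of the running sum then depends only on the copies, and the update of the copies depends only on the running sum. Such updates preserve volume, so they cannot appreciably reduce the mean square of the Gaussian noise with which the copies start. The usual convergence proof pays for all of this noise. We show that nearly all of it is still in the copies at the end, and can be subtracted.

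Our threat model lets the learner collude with half of every cohort in the shuffle framework. In the pan-private framework it allows one intrusion at an unannounced time. Accuracy is analysed when all parties follow the protocol.

We prove that the curator's rate is attainable in both frameworks, up to logarithmic factors and without smoothness. We also limit the cohort size to $M$ and prove that the privacy term is then $\sqrt d/(\epsilon\sqrt{nM})$, with a matching lower bound. The cost of privacy is thus set by how many owners can be online together.

\section{Related Work}

\textit{Convex ML with Differential Privacy}:
Optimal rates are known with a trusted curator~\cite{bftt,fkt}, under local privacy~\cite{djw}, and for silos that each curate their own records~\cite{lowy,gao}. The closest work is~\cite{cheu}, which proves~\eqref{eq:old} and the privacy term $(\sqrt d/(\epsilon n))^{4/3}$ for strongly convex losses. For nonsmooth losses, \textit{its protocols reach the curator's rate only by returning to the same owners}. Our lower bound adapts the fingerprinting method~\cite{su} and its distributed versions~\cite{lowy,ccv} to adaptively chosen cohorts. The main contribution is the upper bound.

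\textit{Simulation of a Curator}:
A shuffler can emulate a curator through secure computation, either by repeated interaction with the owners~\cite{bhns} or in one round when no owner colludes with the learner~\cite{begi}. \textit{These simulations do not cover our setting}. For pan-privacy and for one-round robust shuffle privacy~\cite{bcjm}, some learning problems need exponentially more records than with a curator~\cite{cu}.

\textit{Tree Aggregation and Iterate Averaging}:
Our blocks are those of the binary tree mechanism~\cite{dnpr,css}. Its use for optimization in~\cite{kairouz} gives the privacy term $(\sqrt d/(\epsilon n))^{1/2}$. The one-pass methods of~\cite{ztc,cgt} do better by aggregating differences of gradients, but \textit{they require smooth losses}. Concurrent shufflers can implement the tree if \textit{each owner joins several shuffles}~\cite{tkms}. We instead give each node new owners, who evaluate their subgradients at many past iterates. Accordingly we count owners; the number of gradient evaluations is a different resource, studied in~\cite{mn}. Querying at the running average is due to~\cite{ns,cutkosky}, and sums of learners on dyadic time scales appear in~\cite{zcp}. Combining volume preservation with Jensen's inequality is a classical way to derive the second law of thermodynamics~\cite{jarzynski}. We use it to bound the effect of DP noise.

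\section{One-Visit ML Training with DP}

There are $n\ge2$ data owners. Owner $j$ holds one record $x_j$ from a distribution $P$. The learner seeks $\hat\theta\in\Theta\subset\R^d$ with small excess risk $\E f(\hat\theta)-f(\theta^*)$, where
\[
f(\theta):=\E_{x\sim P}\,\ell(\theta;x),\qquad \theta^*\in\arg\min_{\theta\in\Theta}f(\theta).
\]
All norms are Euclidean, $0<\epsilon<1$, $0<\delta<1/2$, and $M\in\{1,\dots,n\}$. A random variable $Y$ computed from the records is $(\epsilon,\delta)$-DP if $\mathbb P\{Y\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{Y'\in\mathcal Y\}+\delta$ for every measurable $\mathcal Y$, whenever $Y'$ is computed after replacing one record~\cite{dr}.

\begin{definition}[One-Visit Protocol]\label{def:visit}
In each round the learner selects a nonempty cohort of at most $M$ owners who were not selected before, and sends them a query. It receives a randomized function of the query and of the cohort's records. Its \emph{view} consists of its own coins and all responses, and its choices and output are functions of its view so far. The protocol is $(\epsilon,\delta)$-DP if the final view is.

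It is a \emph{sequential shuffle protocol} if each response is the multiset of messages that the cohort's owners generate locally. Such a protocol is \emph{robustly} $(\epsilon,\delta)$-DP if the guarantee for honest owners persists when up to half of each cohort drops out or is controlled by the learner.
\end{definition}

\begin{definition}[Pan-Privacy]
An algorithm that reads the records in one pass is $(\epsilon,\delta)$-pan-private if, for every $j$, the pair formed by its memory after $j$ records and its final output is $(\epsilon,\delta)$-DP.
\end{definition}

The analysis rests on two assumptions.

\begin{assumption}
The set $\Theta$ is closed and convex, contains the origin, and has diameter at most $D$. Each $\ell(\cdot\,;x)$ is convex and $G$-Lipschitz on $\Theta$, and each $\ell(\theta;\cdot)$ is integrable.
\end{assumption}

\begin{assumption}
The records are independent draws from $P$. This is not used for privacy.
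\end{assumption}

Our iterates may leave $\Theta$, so we extend the loss to $\R^d$ by
\[
\bar\ell(\theta;x):=\min_{\theta'\in\Theta}\big\{\ell(\theta';x)+G\|\theta-\theta'\|\big\}+G\operatorname{dist}(\theta,\Theta).
\]
The first term is a convex $G$-Lipschitz extension of $\ell$. Hence $\bar\ell$ is convex and $\Xi$-Lipschitz, with $\Xi:=2G$. With $\Pi_\Theta$ denoting projection, the function $\bar f:=\E\bar\ell(\cdot\,;x)$ satisfies
\begin{align}\label{eq:ext}
\bar f=f\ \text{ on }\Theta,\qquad \bar f(\theta)\ge f(\Pi_\Theta\theta)\ \text{ on }\R^d .
\end{align}
Let $\nabla\bar\ell(\theta;x)$ be a measurable choice of subgradient, such as the one of least norm. Then $g(\theta):=\E\nabla\bar\ell(\theta;x)$ is a subgradient of $\bar f$ at $\theta$, and $\|g(\theta)\|\le\Xi$.

The learner accesses the data through one operation. Each owner $j$ in a cohort $C$ computes a vector $v_j$ with $\|v_j\|\le\Xi$, and the learner receives
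\begin{align}\label{eq:sum}
\sum_{j\in C}v_j+\N(0,\sigma^2I_d),\qquad \sigma:=\frac{4\Xi\sqrt{\ln(3/\delta)}}{\epsilon}.
\end{align}

Fix an integer $H\ge1$ with $H2^H\le2n$, and let $T=2^H$. The \emph{blocks} are the $2T-1$ dyadic subintervals of $\{0,\dots,T-1\}$, arranged in a binary tree. A block $J$ of depth $k(J)$ has length $T2^{-k(J)}$, so the root has depth zero. Each time $t$ lies in $H+1$ blocks. Each $t\ge1$ is the first element of exactly one right child $J$, and we write $J^-$ for the left sibling of $J$. Given $\gamma>0$, set
\begin{align}\label{eq:par}
\eta:=\frac\gamma T,\qquad \beta:=\Big\lfloor\frac{2n}{HT}\Big\rfloor,\qquad \tau:=\frac{\eta H\sigma}{\beta}.
\end{align}
Algorithm~\ref{alg} assigns $\beta|J|$ owners to each right child $J$. It therefore uses $n':=\beta HT/2$ owners, and $n/2\le n'\le n$. All Gaussian draws are independent.

\begin{algorithm}[h]
\caption{One-visit ML training for convex Lipschitz losses.}\label{alg}
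\begin{algorithmic}[1]
\REQUIRE $H$, $\gamma$, $M$
\STATE Learner: Draw $\xi_*\sim\N(0,\tau^2I_d)$ and set $s_{-1}=\xi_*$
\FOR{$t=0,\dots,T-1$}
\STATE Learner: Draw $y_J\sim\N(0,\tau^2I_d)$ for each block $J$ that starts at $t$ and is not a right child
\IF{$t\ge1$}
\STATE Learner: For the right child $J$ starting at $t$, split the next $\beta|J|$ owners into $\lceil\beta|J|/M\rceil$ cohorts of size at most $M$, and send them $(\theta_r)_{r\in J^-}$
\STATE Owner $j$: Compute $v_j=|J|^{-1}\sum_{r\in J^-}\nabla\bar\ell(\theta_r;x_j)$
\STATE Learner: Let $Q_t$ be the sum of the responses~\eqref{eq:sum} of these cohorts, and set
\[
y_J=-\frac{\eta\,k(J)}{\beta}\,Q_t+\N\Big(0,\tau^2\Big(1-\frac{k(J)^2}{H^2}\Big)I_d\Big)
\]
\ENDIF
\STATE Learner: Set $z_t=\sum_{J\ni t}y_J$, \ $s_t=s_{t-1}+z_t$, and $\theta_t=s_t/(t+1)$
\ENDFOR
\RETURN $\hat\theta=\Pi_\Theta\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

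\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg} has the following implementations.
\begin{enumerate}
\item An $(\epsilon,\delta)$-pan-private algorithm with the same output distribution.
\item A robustly $(\epsilon,\delta)$-DP sequential shuffle protocol with cohorts of size at most $M$, in which each owner sends $\mathrm{poly}(n,d,1/\delta)$ messages from $\{1,\dots,d\}$. When all owners are honest, its output is within total variation distance $\delta/n$ of the output of Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

The factor $k(J)$ makes the algorithm behave as if it held one copy $w_J$ of the model for each block. Appendix~\ref{app:upper} shows that iteration $t$ is equivalent to
\begin{align}
s&\leftarrow s+\sum_{J\ni t}w_J,\label{eq:move1}\\
w_J&\leftarrow w_J-\eta\,g\Big(\frac{s}{t+1}\Big)\qquad\text{for all }J\ni t.\label{eq:move2}
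\end{align}
Each copy takes exact subgradient steps with a constant learning rate during its block, and rests at all other times. The DP noise and the sampling error enter only through the initial values of the copies. The noise that the learner adds itself is not needed for privacy. It gives all initial values a Gaussian component of the same variance, which the analysis requires.

\section{Performance of One-Visit Private Models}

The main result bounds the risk relative to any fixed model.

\begin{theorem}\label{thm:upper}
For every $u\in\Theta$, the output of Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:main}
\E f(\hat\theta)-f(u)\le\frac{\|u\|^2}{2\gamma}+\frac{\gamma V^2}{2},
\end{align}
where
\[
V^2:=\frac{(H+2)\Xi^2}{T}+H^4\Big(\frac{\Xi^2}{2n}+\frac{d\sigma^2}{2nM}+\frac{(6+4\ln n)\,d\sigma^2}{n^2}\Big).
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

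The terms containing $\sigma$ depend on the number of iterations only through $H=\log_2T$. Take $\gamma=D/V$ and the largest admissible $H$, so that $H\le\log_2(2n)$ and $T>n/(H+1)$. Then
\begin{align}\label{eq:rate}
\E f(\hat\theta)-f(\theta^*)\le DV=O\bigg(GD\bigg(\frac{\log^2n}{\sqrt n}+\frac{\log^{5/2}n\,\sqrt{d\log(1/\delta)}}{\epsilon\sqrt{nM}}\bigg)\bigg).
\end{align}
The shuffle implementation adds at most $GD\delta/n$. Pan-privacy and the sequential model of~\cite{cheu} put no limit on the cohort size, so for them we take $M=n$.

The next theorem shows that~\eqref{eq:rate} is optimal up to logarithmic factors, even if each cohort has a trusted curator of its own.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/(nM)$, let $\Theta$ be the ball of diameter $D$ centered at the origin, and let $\ell(\theta;x)=-G\langle\theta,x\rangle/\sqrt d$ for $x\in\{-1,1\}^d$. For every $(\epsilon,\delta)$-DP one-visit protocol there is a distribution $P$ for which
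\[
\E f(\hat\theta)-f(\theta^*)\ge\frac{GD}{90}\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{\epsilon\sqrt{nM}}\Big\}.
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $M=n$, Definition~\ref{def:visit} includes every centrally private algorithm, so Theorem~\ref{thm:lower} applies to pan-private algorithms too. The excess risk never exceeds $GD$. For $\delta\le1/(nM)$, the three theorems therefore determine the minimax rate in both frameworks, up to factors polylogarithmic in $n$ and $1/\delta$.

A standard restart argument, as in~\cite{fkt}, handles strong convexity.

\begin{corollary}\label{cor}
If $f$ is $\lambda$-strongly convex on $\Theta$, then in both frameworks one can attain
\[
\E f(\hat\theta)-f(\theta^*)=\widetilde O\Big(\frac{G^2}{\lambda}\Big(\frac1n+\frac{d}{\epsilon^2nM}\Big)\Big).
\]
\end{corollary}

\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

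\section{Comparison with Known Rates}

This paper reports no experiments. Table~\ref{tab} compares the proven privacy terms for nonsmooth losses.

\begin{table}[h]
\centering
\caption{Privacy terms for $M=n$, with $a=\sqrt d/(\epsilon n)$. Logarithms and $G,D,\lambda$ are omitted.}\label{tab}
\begin{tabular}{lcc}
\toprule
Setting & Convex & Strongly convex\\
\midrule
Trusted curator~\cite{bftt,fkt} & $a$ & $a^2$\\
Shuffler, repeated visits~\cite{cheu,lowy} & $a$ & $a^2$\\
Robust shuffler with one visit, or pan-privacy~\cite{cheu} & $a^{2/3}$ & $a^{4/3}$\\
Robust shuffler with one visit, or pan-privacy (this paper) & $a$ & $a^2$\\
\bottomrule
\end{tabular}
\end{table}

Up to logarithms, the privacy term in~\eqref{eq:old} is below the sampling error only for $d\le\epsilon^2\sqrt n$. Our bound extends this range to $d\le\epsilon^2n$. For $d=n$ and constant $\epsilon$, the excess risk falls from $n^{-1/3}$ to $n^{-1/2}$.

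The conflict described in the introduction also means that the earlier method gains nothing from cohorts larger than about $(nd/\epsilon^2)^{1/3}$. The privacy term in~\eqref{eq:rate} keeps decreasing over the whole range, from the local rate at $M=1$ to the curator's rate at $M=n$.

\section{Conclusions and Future Research}

We showed that a learner who hears each owner once, and never stores an unprotected record, can train convex models almost as accurately as a trusted curator. Three questions remain. First, we do not know whether the logarithmic factors in~\eqref{eq:rate} are necessary. Second, excess risk $\alpha GD$ takes about $\alpha^{-2}$ iterations here, compared with about $\alpha^{-1}$ for the accelerated protocol of~\cite{cheu}, which needs more owners. It would be useful to have both advantages, and to reduce the number of messages, which we did not optimize. Third, new owners can stand in for earlier ones only because their records have the same distribution. Populations that drift over time need another argument.

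\appendices

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

The cohorts are fixed in advance, so a replaced record belongs to at most one cohort $C$. The history before $C$ has the same law for both datasets. Everything after $C$ is computed from that history, the response of $C$, the other records, and independent randomness. It is therefore enough to fix the history and consider $C$.

Replacing a record changes any sum of the vectors $v_j$ by at most $2\Xi$. By~\cite[Theorem A.1]{dr}, adding $\N(0,\nu^2I_d)$ to a vector of sensitivity $\Delta$ is $(\epsilon,\delta_0)$-DP if $\epsilon<1$ and $\nu>\Delta\sqrt{2\ln(1.25/\delta_0)}/\epsilon$. Hence such a sum is $(\epsilon,\delta/2)$-DP once it carries Gaussian noise of variance at least $\sigma^2/2$ per coordinate.

\textit{Pan-privacy.}
Start a counter for $C$ at $\N(0,\sigma^2I_d/2)$, without storing this value separately. Add each $v_j$ on arrival and discard the record. After the last owner of $C$, add another $\N(0,\sigma^2I_d/2)$. The result has the law~\eqref{eq:sum}.

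An intruder during $C$ sees a partial sum plus the first noise. The response minus this observation is the remaining partial sum plus the second noise. These two vectors are independent, and the replaced record affects only one of them. Thus the pair is $(\epsilon,\delta/2)$-DP. An intrusion at any other time reveals nothing about $C$ beyond its response.

\textit{Shuffle protocol.}
Set $\delta'=\delta/(16n)$, $h=\delta'\sigma/(dn^2)$, and $R=\lceil(\sigma/h)(1+\sqrt{2\ln(2nd/\delta')})\rceil$. In a cohort of size $b$, owner $j$ computes
\[
Y_j=\big(v_j+\N(0,\sigma^2I_d/b)\big)/h .
\]
For each coordinate $i$, the owner clips $\lfloor Y_{j,i}\rfloor$ to $[-R,R]$, adds $R$, and sends that many copies of the message $i$. Since $\Xi\le\sigma$, any given coordinate is clipped with probability at most $\delta'/(nd)$. We ignore clipping, at a total cost of $\delta'$ in total variation. The multiset of messages is then equivalent to $\sum_j\lfloor Y_j\rfloor$.

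We use the following fact. If $Y\sim\N(m,\nu^2)$ and $U$ is independent and uniform on $[0,1)$, then $Y$ and $\lfloor Y\rfloor+U$ are within total variation distance $1/\nu$. Indeed, the second density is the first one averaged over unit intervals. Their $L^1$ distance is therefore at most the variation of the Gaussian density, which is $2/(\nu\sqrt{2\pi})$. In particular, the fractional part $\{Y\}$ is within $1/\nu$ of uniform. For $Y_{j,i}$ we have $\nu=\sigma/(h\sqrt b)$.

In place of~\eqref{eq:sum}, the learner uses $h\sum_j(\lfloor Y_j\rfloor+U_j)$, where it draws the $U_j$ uniformly from $[0,1)^d$. By the fact, this is within $bd/\nu$ of $h\sum_jY_j$, which has the law~\eqref{eq:sum}. Summing over cohorts and including clipping, the whole execution changes by at most $dn^{3/2}h/\sigma+\delta'\le2\delta'\le\delta/n$.

For privacy, the learner can remove the messages of the owners it controls. Number the honest owners of $C$ as $1,\dots,b'$, where $b'\ge b/2$. Their sum $S=\sum_{j\le b'}Y_j$ is $(\epsilon,\delta/2)$-DP, and
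\[
\sum_{j\le b'}\lfloor Y_j\rfloor=\Big\lfloor S-\sum_{j<b'}\{Y_j\}\Big\rfloor .
\]
Given $S$, the vectors $(Y_{j,i})_{j<b'}$ are independent over $i$. Each is Gaussian with covariance $\nu^2(I-\mathbf 1\mathbf 1^\top/b')\succeq(\nu^2/b')I$, and so is a mixture of product Gaussians with variance $\nu^2/b'$. By the fact, the fractional parts are jointly within $d\,b'^{3/2}/\nu\le\delta'$ of independent uniform variables, conditionally on $S$.

Including clipping, the response is within $2\delta'$ of a post-processing of $S$. It is therefore $(\epsilon,\delta/2+2(1+e^\epsilon)\delta')$-DP, and $2(1+e)\delta'\le\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $g_t=g(\theta_t)$, and let $K=2T-1$ be the number of blocks.

\textit{Step 1: The noise.}
If $J$ is not a right child, put $\xi_J=y_J$ and $\zeta_J=0$. If $J$ is a right child, write
\begin{align}\label{eq:y}
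y_J=\xi_J+\zeta_J-\eta\,k(J)\sum_{r\in J^-}g_r .
\end{align}
Here $\xi_J$ is the learner's own noise plus $-\eta k(J)/\beta$ times the noise of the first cohort assigned to $J$. The remainder is
\[
\zeta_J=-\frac{\eta\,k(J)}\beta\bigg(\sum_j\Big(v_j-\frac1{|J|}\sum_{r\in J^-}g_r\Big)+\text{noise of the other cohorts of }J\bigg),
\]
where $j$ ranges over the $\beta|J|$ owners assigned to $J$.

By~\eqref{eq:par}, the vectors $\xi_*$ and $(\xi_J)_J$ are independent with law $\N(0,\tau^2I_d)$. They are independent of the collection $\omega$ consisting of all records and the noises of all cohorts that are not first in their block. Given $\omega$, each $\zeta_J$ is a Borel function of $\xi_*$ and of the vectors $\xi_{J'}$ for blocks $J'$ that start strictly before $J$. In particular, $\zeta_J$ is independent of $\xi_J$.

The owners assigned to $J$ are new. Given the past, the summands over $j$ are thus independent and centered, with second moments at most $\Xi^2$. There are fewer than $\beta|J|/M$ other cohorts, and $\eta k(J)/\beta\le\tau/\sigma$. Summing over the right children gives
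\begin{align}\label{eq:Z}
Z:=\sum_J\E\|\zeta_J\|^2\le\frac{\tau^2}{\sigma^2}\,n'\Big(\Xi^2+\frac{d\sigma^2}M\Big).
\end{align}

\textit{Step 2: The copies.}
For $0\le t\le T$, define
\[
w_{J,t}:=\xi_J+\zeta_J-\eta\sum_{r\in J,\ r<t}g_r .
\]
Fix $t<T$. As $J$ ranges over the right children containing $t$, the siblings $J^-$ partition $\{0,\dots,t-1\}$. If $r\in J^-$, the blocks containing both $r$ and $t$ are the $k(J)$ proper ancestors of $J$. Comparing the coefficient of each $g_r$ with~\eqref{eq:y} shows that
\begin{align}\label{eq:z}
z_t=\sum_{J\ni t}w_{J,t}.
\end{align}
Consequently $(s_t,(w_{J,t+1})_J)$ is obtained from $(s_{t-1},(w_{J,t})_J)$ by~\eqref{eq:move1} followed by~\eqref{eq:move2}.

We also need a crude bound on $s_{T-1}$. Since $\Xi\le\sigma$ and $\beta T\le2n$, we have $\eta HT\Xi\le2n\tau$ and $Z\le2nd\tau^2$. At most $H$ of the blocks containing $t$ have $\zeta_J\ne0$, and $H\le n$. Minkowski's inequality and~\eqref{eq:y} give
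\[
(\E\|z_t\|^2)^{1/2}\le\tau\sqrt{(H+1)d}+\sqrt{HZ}+\eta HT\Xi\le5n\tau\sqrt d .
\]
As $T\le2n$, it follows that
\begin{align}\label{eq:A}
\E\|s_{T-1}\|^2\le A^2d\tau^2,\qquad A:=11n^2 .
\end{align}

\textit{Step 3: The energy.}
Let $u_J=u$ for the root and $u_J=0$ for every other block. Put $\mathcal E_t=\sum_J\|w_{J,t}-u_J\|^2$. Iteration $t$ moves $H+1$ copies, one of which belongs to the root. By~\eqref{eq:z},
\[
\mathcal E_{t+1}=\mathcal E_t-2\eta\langle g_t,z_t-u\rangle+\eta^2(H+1)\|g_t\|^2 .
\]
Summing over $t$ yields
\begin{align}\label{eq:regret}
2\eta\sum_{t<T}\langle g_t,z_t-u\rangle\le\mathcal E_0-\mathcal E_T+\eta^2(H+1)T\Xi^2 .
\end{align}
Each $\xi_J$ is centered and independent of $\zeta_J$, and $\zeta_J=0$ at the root. Hence
\begin{align}\label{eq:E0}
\E\,\mathcal E_0=\|u\|^2+Z+Kd\tau^2 .
\end{align}
The term $Kd\tau^2$ is the noise of all the blocks. The next step cancels it.

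\textit{Step 4: The noise stays in the copies.}
We claim that
\begin{align}\label{eq:ET}
\E\,\mathcal E_T\ge Kd\tau^2-2d\tau^2\ln A .
\end{align}
Call a map a \emph{shear} if, for some splitting of the coordinates, it has the form $(a,b)\mapsto(a+\varphi(b),b)$ with $\varphi$ Borel. By Fubini's theorem, a shear preserves Lebesgue measure. No continuity of $\varphi$ is needed.

Fix $\omega$, and consider the following map of $\R^{(K+1)d}$ to itself:
\[
\Phi:\ \xi=\big(\xi_*,(\xi_J)_J\big)\ \longmapsto\ \big(s_{T-1},(w_{J,T})_J\big).
\]
To compute $\Phi$, first replace each $\xi_J$ by $\xi_J+\zeta_J$, taking the blocks in decreasing order of starting time. By Step 1, each replacement is a shear, because $\zeta_J$ depends only on other coordinates that have not yet been changed. Then apply~\eqref{eq:move1} and~\eqref{eq:move2} for $t=0,\dots,T-1$. These are shears too. Thus $\Phi$ preserves Lebesgue measure.

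Let $p$ be the density of $\xi$, and let $q$ be the density of $\N(0,A^2\tau^2I_d)\otimes\bigotimes_J\N(u_J,\tau^2I_d)$. Jensen's inequality gives
\[
\E\Big[\ln\frac{q(\Phi(\xi))}{p(\xi)}\,\Big|\,\omega\Big]\le\ln\int q(\Phi(\xi))\,\mathrm d\xi=0 .
\]
The logarithm inside the expectation equals
\[
-d\ln A+\frac1{2\tau^2}\Big(\|\xi\|^2-\frac{\|s_{T-1}\|^2}{A^2}-\mathcal E_T\Big).
\]
Averaging over $\omega$ and using $\E\|\xi\|^2=(K+1)d\tau^2$ and~\eqref{eq:A} proves~\eqref{eq:ET}.

\textit{Step 5: The risk.}
For $t\ge1$ we have $z_t=\theta_t+t(\theta_t-\theta_{t-1})$. Since $g_t$ is a subgradient of $\bar f$ at $\theta_t$,
\[
\langle g_t,z_t-u\rangle\ge(t+1)\bar f(\theta_t)-t\bar f(\theta_{t-1})-\bar f(u).
\]
For $t=0$ we have $z_0=\theta_0-\xi_*$, so $\langle g_0,z_0-u\rangle\ge\bar f(\theta_0)-\bar f(u)-\Xi\|\xi_*\|$. The sum telescopes, and~\eqref{eq:ext} gives
\[
T\big(f(\hat\theta)-f(u)\big)\le\sum_{t<T}\langle g_t,z_t-u\rangle+\Xi\|\xi_*\| .
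\]
Multiply by $2\eta$, take expectations, and use $2\eta\Xi\,\E\|\xi_*\|\le\eta^2\Xi^2+d\tau^2$. With~\eqref{eq:regret}, \eqref{eq:E0}, and~\eqref{eq:ET}, we obtain
\[
2\gamma\big(\E f(\hat\theta)-f(u)\big)\le\|u\|^2+\frac{\gamma^2(H+2)\Xi^2}{T}+Z+(1+2\ln A)\,d\tau^2 .
\]
Finally, $\tau=\gamma H^2\sigma/(2n')$ and $n'\ge n/2$. Therefore $\tau^2\le\gamma^2H^4\sigma^2/n^2$, and~\eqref{eq:Z} gives $Z\le\gamma^2H^4(\Xi^2+d\sigma^2/M)/(2n)$. Since $1+2\ln A\le6+4\ln n$, the right-hand side is at most $\|u\|^2+\gamma^2V^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $G=1$ and $D=2$; the general case follows by scaling. Let $P_\mu$ be the product distribution on $\{-1,1\}^d$ with mean $\mu$. Under $P_\mu$, the excess risk of $\theta$ is $(\|\mu\|-\langle\theta,\mu\rangle)/\sqrt d$. Write $W$ for the view, and set
\[
S=\sum_{j=1}^n(x_j-\mu),\qquad \mathcal I=\E_\mu\big\|\E_\mu[S\mid W]\big\|^2 .
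\]

\textit{Step 1: The information in the view.}
We show that, for every $\mu$,
\begin{align}\label{eq:info}
\mathcal I\le\mathcal I_{\max}:=\min\{nd,\ 3\epsilon^2nM+16d\}.
\end{align}
The first bound follows from Jensen's inequality. For the second, let $C_r$ be the cohort of round $r\le n$, taken to be empty after the protocol stops, and let
\[
m_r=\E_\mu\Big[\sum_{j\in C_r}(x_j-\mu)\,\Big|\,W\Big].
\]
Given the view at any time, the records not yet used are independent draws from $P_\mu$, and are independent of the used ones. Later rounds do not access the records of $C_r$. Hence $m_r$ depends only on the view through round $r$, and has mean zero given the earlier view. Also $\E_\mu[S\mid W]=\sum_rm_r$.

Let $a_j(W)=m_r$ if $j\in C_r$, and let $a_j(W)=0$ if $j$ is never selected. Orthogonality of martingale differences gives
\[
\mathcal I=\sum_r\E_\mu\|m_r\|^2=\sum_j\E_\mu\langle a_j(W),x_j-\mu\rangle,\qquad \sum_j\E_\mu\|a_j(W)\|^2\le M\mathcal I .
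\]

Let $W'$ be the view after replacing $x_j$ by an independent draw. Condition on both datasets and put $\varphi(\cdot)=\langle a_j(\cdot),x_j-\mu\rangle$, so that $|\varphi|\le4Md$. Applying DP to the level sets of the positive and negative parts of $\varphi$ gives
\[
\E\varphi(W)\le\E\varphi(W')+(e^\epsilon-1)\,\E|\varphi(W')|+8\delta Md .
\]
Now average over the datasets. The view $W'$ has the law of $W$ and is independent of $x_j$, whose covariance is at most $I_d$. Therefore $\E\varphi(W')=0$ and $\E|\varphi(W')|\le(\E_\mu\|a_j(W)\|^2)^{1/2}$. Summing over $j$ and using the Cauchy--Schwarz inequality,
\[
\mathcal I\le(e^\epsilon-1)\sqrt{nM\mathcal I}+8\delta nMd .
\]
It follows that $\mathcal I\le(e^\epsilon-1)^2nM+16\delta nMd$. This implies~\eqref{eq:info}, because $(e^\epsilon-1)^2\le3\epsilon^2$ and $\delta nM\le1$.

\textit{Step 2: The risk.}
Let $\rho=\frac12\sqrt{d/\mathcal I_{\max}}\le\frac12$, and draw $\mu$ uniformly from $[-\rho,\rho]^d$. The function $\mu\mapsto\E_\mu\hat\theta_i$ is a polynomial, and its derivative in $\mu_i$ is $\E_\mu[\hat\theta_iS_i]/(1-\mu_i^2)$. Integration by parts gives
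\[
\E\langle\hat\theta,\mu\rangle=\E\sum_{i=1}^d\frac{\rho^2-\mu_i^2}{2(1-\mu_i^2)}\,\hat\theta_i\,\E_\mu[S_i\mid W]\le\frac{\rho^2}2\sqrt{\mathcal I_{\max}}=\frac{\rho\sqrt d}{4}.
\]
Here we used that $\hat\theta$ is a function of $W$ with $\|\hat\theta\|\le1$. On the other hand, $\E\|\mu\|\ge\sum_i\E|\mu_i|/\sqrt d=\rho\sqrt d/2$. The average excess risk is thus at least
\[
\frac\rho4\ge\frac18\max\Big\{\frac1{\sqrt n},\ \frac1{\sqrt{19}}\min\Big\{1,\frac{\sqrt d}{\epsilon\sqrt{nM}}\Big\}\Big\}
\ge\frac{1}{8(1+\sqrt{19})}\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{\epsilon\sqrt{nM}}\Big\}.
\]
Some $\mu$ has at least this excess risk. Scaling by $GD/2$ and using $16(1+\sqrt{19})<90$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Run Algorithm~\ref{alg} in $L=\lceil\log_2n\rceil$ stages, on disjoint groups of $n_0=\lfloor n/L\rfloor$ owners. Each stage uses $\gamma=2/\lambda$ and the largest admissible $H$, and takes the previous output as its origin. Every owner still belongs to at most one cohort, so Appendix~\ref{app:privacy} applies to the whole execution.

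Let $\Delta_i$ be the expected excess risk after stage $i$, and let $V_0$ be the value of $V$ for $n_0$ owners. On $\Theta$ we have
\[
\frac\lambda2\|\theta-\theta^*\|^2\le f(\theta)-f(\theta^*)\le G\|\theta-\theta^*\| .
\]
Hence every excess risk, including $\Delta_0$, is at most $2G^2/\lambda$. Apply~\eqref{eq:main} with the minimizer as the fixed model, conditionally on the previous stages. This gives $\Delta_i\le\Delta_{i-1}/2+V_0^2/\lambda$, and therefore
\[
\Delta_L\le\frac{2G^2}{\lambda n}+\frac{2V_0^2}{\lambda}=\widetilde O\Big(\frac{G^2}\lambda\Big(\frac1n+\frac d{\epsilon^2nM}\Big)\Big).
\]
The shuffle implementation adds at most $2G^2\delta/(\lambda n)$. \qed

\end{document}
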